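# On the strength of general basis functions in approximate linear programs for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Approximate linear programming* (ALP) bounds the *traveling salesman problem* (TSP) on $n$ cities by restricting the cost-to-go of its dynamic program to the span of given basis functions. Fukasawa, Barboza and Toriello proved that the first level of the hierarchy $\mathrm{ALP}_t$ equals the Held-Karp bound and that level $\lceil n/2\rceil$ is exact. We extend both results to bases that are arbitrary but independent of the costs. For metric costs, the worst-case integrality gap of $\mathrm{ALP}_t$ tends to that of Held-Karp whenever $n-2t\to\infty$. This remains true after adding any $o(n^2)$ basis functions per city, or any $o(n^3)$ in the symmetric case. For every symmetric instance, the full quadratic basis gives exactly the Held-Karp bound. At the other end, for $n\ge4$ no level below $\lceil n/2\rceil$ is exact, and each such level has metric gap at least $4/3-o(1)$. Any basis that is exact on all asymmetric metric instances needs $2^{n-3}$ functions per city, a quarter of the number in the full dynamic program.

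## 1 Introduction

The *traveling salesman problem* (TSP) asks for a cheapest tour that leaves a depot $0$, visits each city of $N=\{1,\dots,n\}$ once, and returns. We write $c_{ij}$ for the cost of arc $ij$, which may differ from $c_{ji}$, and $\mathrm{OPT}(c)$ for the optimal cost. The standard lower bound is the Held-Karp bound [11],

$$z_{HK}(c)=\min\big\{c^\top x:\ x\ge0,\ \ x(\delta^+(i))=x(\delta^-(i))=1\ \ \forall\, i\in N\cup\{0\},\ \ x(\delta^+(U))\ge1\ \ \forall\,\emptyset\ne U\subseteq N\big\},\tag{1}$$

where $\delta^+$ and $\delta^-$ denote the arcs leaving and entering a set.

Another source of bounds is the *dynamic program* (DP) of Bellman [1] and Held and Karp [10]. *Approximate linear programming* (ALP) [4, 16] obtains a bound from a DP by requiring the cost-to-go to be a combination of chosen basis functions. Toriello [19] applied this to the TSP and defined a hierarchy $\mathrm{ALP}_t$, $0\le t\le\lceil n/2\rceil$. Fukasawa, Barboza and Toriello [6] determined its two ends: $\mathrm{ALP}_0$ equals Held-Karp, and $\mathrm{ALP}_{\lceil n/2\rceil}$ is exact. They also showed that $\mathrm{ALP}_t$ can be inexact, using non-metric instances with $n=2t+5$, and suggested looking for richer approximations.

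This paper determines the worst-case gap of almost all the intermediate levels, and limits what any other cost-independent basis can achieve. There are four main results.

i) **The Held-Karp equivalence extends to almost the whole hierarchy and to all small bases.** If $n-2t\to\infty$, the worst-case metric gap of $\mathrm{ALP}_t$ tends to that of Held-Karp, even with $o(n^2)$ arbitrary extra functions per city. For symmetric metrics, $o(n^3)$ are allowed (Theorem 9 and Corollary 10).

ii) **It also extends instance by instance.** For all symmetric costs, the full quadratic basis gives exactly $z_{HK}$ (Theorem 4). For all costs and $t<n/2$, $\mathrm{ALP}_t$ exceeds $z_{HK}$ by at most $6t$ times the range of the costs (Proposition 5).

iii) **The gap persists until the last level.** Every level $t<n/2$ has gap at least $4/3-o(1)$ on symmetric metrics. For large $n$, any basis needs $2^{\Omega(n)}$ functions per city to reach gap $1+10^{-7}$ on them (Theorems 13 and 14).

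iv) **The exactness theorem is sharp.** For $n\ge4$, $\mathrm{ALP}_t$ is exact on all metric instances if and only if $t=\lceil n/2\rceil$. Any basis with this property has at least $2^{n-3}$ functions per city, against $2^{n-1}$ in the full DP (Theorems 15 and 16).

The main step shows that a small basis does no better in the worst case than polynomials of low degree. We hide an instance at random among dummy cities and estimate Fourier coefficients. This idea comes from Sherstov's pattern matrix method [17], and from the reductions of general linear programs to the Sherali-Adams hierarchy in [2, 13].

Exponential lower bounds are known for other TSP formulations. Fiorini and Pashkovich [5] treat exact flow formulations. Pelleriti and Pokutta [14] treat linear and semidefinite formulations within a factor $1.0088$ for metric TSP. These results count inequalities. An ALP has exponentially many inequalities however small its basis is, so they do not directly bound the number of basis functions.

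Section 2 defines the general ALP bound. Section 3 compares it with Held-Karp, Section 4 proves the gaps in iii), and Section 5 treats exactness. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Approximate linear programming bounds

A DP state $(i,U)$ records the current city $i$ and the set $U\subseteq N\setminus i$ of unvisited cities. A *scheme* $L$ assigns to each city $i$ a linear space $L_i$ of real functions on the subsets of $N\setminus i$. It is fixed before the costs are given. Its bound is

$$
\begin{aligned}
z_L(c)=\max\ \ &z\\
\text{s.t. }\ &z-y(i,N\setminus i)\le c_{0i}, && i\in N,\\
&y(i,U\cup j)-y(j,U)\le c_{ij}, && i\ne j\in N,\ U\subseteq N\setminus\{i,j\},\\
&y(i,\emptyset)\le c_{i0}, && i\in N,\\
&y(i,\cdot)\in L_i, && i\in N.
\end{aligned}\tag{2}
$$

Tying coefficients together across cities can only lower this value, so our upper bounds on $z_L$ also cover bases shared between cities.

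Summing constraints along a path gives

$$y(i,U)\le c(P'),\qquad z-y(i,U)\le c(P)\tag{3}$$

for every $i$-$0$ path $P'$ with interior $U$ and every $0$-$i$ path $P$ with interior $N\setminus(U\cup i)$. Hence $z_L\le\mathrm{OPT}$. Equality holds if every $L_i$ contains all functions.

Let $\chi_T(U)=(-1)^{|T\cap U|}$. A set function has *degree at most $d$* if it is a combination of the $\chi_T$ with $|T|\le d$. Equivalently, it is a polynomial of degree at most $d$ in the indicator vector of $U$. We write $\operatorname{dist}_d(f)$ for the distance in the maximum norm from $f$ to these functions.

The scheme $\mathcal P_d$ allows all functions of degree at most $d$, and we denote its bound by $z_d$. If $L$ contains $\mathcal P_1$, then adding $\theta(|U|+1)$ to $y(i,U)$ shows that

$$z_L(c+\theta)=z_L(c)+(n+1)\theta,\tag{4}$$

where $c+\theta$ adds the constant $\theta$ to every arc.

The scheme $\mathrm{ALP}_t$ of [19], with bound $z^t_{ALP}$, consists of the functions

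$$y(i,U)=\pi_{i,\emptyset}+\sum_{k\in U}\pi_{i,k}+\sum_{\substack{W\subseteq U\\|W|\ge n-t}}\lambda_{i,W}+\sum_{\substack{W\subseteq N\setminus(U\cup i)\\|W|\ge n-t}}\mu_{i,W}.$$

Thus $\mathrm{ALP}_0=\mathcal P_1$. The last two sums are empty when

$$t\le|U|\le n-1-t,\tag{5}$$

so $y(i,\cdot)$ is affine on that range.

**Theorem 1** ([6, Theorems 3 and 4]). *For all costs, $z^0_{ALP}=z_{HK}$ and $z^{\lceil n/2\rceil}_{ALP}=\mathrm{OPT}$.*

We measure a scheme one cardinality at a time. Let $\kappa_{i,k}(L)$ be the dimension of the restriction of $L_i$ to the *layer* $\{U:|U|=k\}$, and put

$$w_h(L)=\max\big\{\kappa_{i,k}(L):\ i\in N,\ |k-\tfrac{n-1}2|\le h\big\},\qquad w_*(L)=\min_{i\in N}\kappa_{i,\lfloor(n-1)/2\rfloor}(L).$$

Both are at most $\max_i\dim L_i$, but they can be far smaller. By (5), $w_*(\mathrm{ALP}_t)\le n$ for all $t<n/2$, and $w_h(\mathrm{ALP}_t)\le n$ when $n-2t\ge2h+1$.

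### 2.2 Metric instances

Costs are *metric* if they are nonnegative and satisfy the triangle inequality. They may be asymmetric, and zero distances are allowed.

The *gap* $\gamma(L)$ is the supremum of $\mathrm{OPT}(c)/z_L(c)$ over metric instances on $N$ with $\mathrm{OPT}(c)>0$. The Held-Karp gap $\gamma_{HK}$ is the supremum of $\mathrm{OPT}(c)/z_{HK}(c)$ over such instances of all sizes. A superscript $\mathrm{sym}$ restricts either supremum to symmetric costs. It is known that $\gamma_{HK}\ge2$ [3], and the four-thirds conjecture asserts that $\gamma^{\rm sym}_{HK}=4/3$; see [8].

**Lemma 2** (Williamson [20]). *For metric costs, deleting a city does not increase $z_{HK}$.*

**Definition 3.** Let $c$ be a metric instance on a set $M$ of $m$ cities, and let $\sigma:M\to N$ be an injection. The *padded instance* $c^\sigma$ places city $\sigma(a)$ at the location of $a$. It places all other cities of $N$, called *dummies*, at the location of the depot.

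Padding preserves the triangle inequality and symmetry. Shortcutting gives $\mathrm{OPT}(c^\sigma)=\mathrm{OPT}(c)$, and Lemma 2 gives $z_{HK}(c^\sigma)\ge z_{HK}(c)$.

## 3 On the strength of small bases

### 3.1 Bounds for every instance

We begin with two direct extensions of the identity $z^0_{ALP}=z_{HK}$. Neither needs the triangle inequality.

**Theorem 4.** *If $c$ is symmetric and $d\ge2$ is even, then $z_d(c)=z_{d-1}(c)$. In particular, $z_2(c)=z_{HK}(c)$.*

*Proof.* Let $(z,y)$ be feasible for $\mathcal P_d$, and define
$$y^*(i,U)=z-y(i,N\setminus(U\cup i)).$$
The first constraint of (2) for $y^*$ is the third for $y$, and conversely. With $U'=N\setminus(U\cup\{i,j\})$, we also have
$$y^*(i,U\cup j)-y^*(j,U)=y(j,U'\cup i)-y(i,U')\le c_{ji}=c_{ij}.$$
So $(z,y^*)$ is feasible, and hence so is $(z,(y+y^*)/2)$. Complementing $U$ multiplies $\chi_T$ by $(-1)^{|T|}$. All terms of positive even degree therefore cancel in the average, which lies in $\mathcal P_{d-1}$. The last claim follows from Theorem 1. □

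**Proposition 5.** *Let $\Delta$ be the difference between the largest and smallest arc costs. For $0\le t<n/2$,*
$$z_{HK}\le z^t_{ALP}\le z_{HK}+6t\Delta .$$

*Proof.* Theorem 1 gives the first inequality and the case $t=0$. Let $t\ge1$. By (4) and scaling, it suffices to prove $z^t_{ALP}\le z_{HK}+6t$ for costs in $[0,1]$.

Choose disjoint sets $S_1,S_2$ of $t$ cities each. Let $M$ consist of the other cities, and let $c'$ be the instance induced on $M\cup\{0\}$. Given a feasible $(z,y)$, put
$$Y(a,W)=y(a,W\cup S_2)-(t+1),\qquad a\in M,\ W\subseteq M\setminus a.$$
By (5), $Y(a,\cdot)$ is affine. Applying (3) to paths through $S_1$ and through $S_2$ shows that $(z-2t-2,Y)$ is feasible for $c'$. Thus $z\le z_{HK}(c')+2t+2$.

The costs $c+1$ are metric, so Lemma 2 gives $z_{HK}(c'+1)\le z_{HK}(c+1)$. This says that $z_{HK}(c')\le z_{HK}(c)+2t$. Therefore $z\le z_{HK}(c)+4t+2\le z_{HK}(c)+6t$. □

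### 3.2 Reduction to polynomial bases

The next lemma says that a bounded function from a small space looks like a low-degree polynomial on a few random coordinates. This holds even if the function is chosen after the coordinates.

**Lemma 6.** *Let $X$ and $J$ be finite sets and $k$ an integer. Put $Q=\min\{k,|X|-k\}$ and $r=|J|$, and assume $Q\ge\max\{r,1\}$. Let $F$ be a space of dimension at most $K$ of functions on the $k$-subsets of $X$. For each injection $\sigma:J\to X$, choose $f_\sigma\in F$ with $|f_\sigma|\le B$. Define*
$$\bar f_\sigma(W)=\mathbb E\,f_\sigma(\sigma(W)\cup R),\qquad W\subseteq J,$$
*where $R$ is a uniformly random $(k-|W|)$-subset of $X\setminus\sigma(J)$. Then, for uniformly random $\sigma$ and every $d\ge0$,*
$$\mathbb E\operatorname{dist}_d(\bar f_\sigma)\le B\sqrt{2^rK(r/Q)^{d+1}}.$$

*Proof.* Choose uniformly a sequence of disjoint ordered pairs $(u_1,v_1),\dots,(u_Q,v_Q)$ in $X$. Let $Z$ be empty if $Q=k$, and the set of unpaired elements otherwise. For $I\subseteq[Q]=\{1,\dots,Q\}$, the set
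$$U(I)=Z\cup\{u_q:q\in I\}\cup\{v_q:q\notin I\}$$
has $k$ elements. Independently choose a uniform injection $\tau:J\to[Q]$, and put $\sigma(a)=u_{\tau(a)}$. Then $\sigma$ is uniform.

Fix the pairs, and use the inner product $\langle g,g'\rangle=\mathbb E\,g(I)g'(I)$ for uniform $I\subseteq[Q]$. Let $\Pi$ be the orthogonal projection onto the space $\{I\mapsto f(U(I)):f\in F\}$, which does not depend on $\tau$. The $\chi_T$ form an orthonormal basis, so the numbers $\lambda_T=\|\Pi\chi_T\|^2$ sum to the trace of $\Pi$, which is at most $K$. The function $g(I)=f_\sigma(U(I))$ lies in the range of $\Pi$, so
$$|\langle g,\chi_T\rangle|=|\langle g,\Pi\chi_T\rangle|\le B\sqrt{\lambda_T}.$$

Averaging out the coordinates outside $\tau(J)$ gives
$$\bar g(W):=\mathbb E_I\big[g(I)\mid\tau^{-1}(I)=W\big]=\sum_{T\subseteq J}\langle g,\chi_{\tau(T)}\rangle\,\chi_T(W).$$
Dropping the terms with $|T|>d$ and using Cauchy-Schwarz, we obtain
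$$\operatorname{dist}_d(\bar g)^2\le2^rB^2\sum_{T\subseteq\tau(J),\ |T|>d}\lambda_T .$$
A fixed set of more than $d$ indices lies in $\tau(J)$ with probability at most $(r/Q)^{d+1}$. By Jensen's inequality, $\mathbb E\operatorname{dist}_d(\bar g)$ satisfies the claimed bound.

Finally, condition on $\sigma$ and on $\tau^{-1}(I)=W$. Then $U(I)\cap\sigma(J)=\sigma(W)$, and the law of $U(I)$ is invariant under permutations of $X\setminus\sigma(J)$. Hence $\mathbb E[\bar g\mid\sigma]=\bar f_\sigma$. The lemma follows because $\operatorname{dist}_d$ is convex. □

Now fix a scheme $L$ on $N$ and a metric instance $c$ on $M$, with $|M|=m$. For each injection $\sigma$, fix an optimal solution $(z^\sigma,y^\sigma)$ of (2) for $c^\sigma$. One exists, and $z^\sigma\ge0$, because the zero solution is feasible and the objective is bounded.

Let $Q\ge m$. For $Q\le k\le n-1-Q$, $a\in M$ and $W\subseteq M\setminus a$, define
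$$y_k^\sigma(a,W)=\mathbb E\,y^\sigma(\sigma(a),\sigma(W)\cup R),$$
where $R$ is a uniformly random set of $k-|W|$ dummies. Given $K$ and $d$, put

$$\eta=2\,\mathrm{OPT}(c)\sqrt{2^mK(m/Q)^{d+1}}.\tag{6}$$

**Lemma 7.** *The functions $y^\sigma_k$ have the following properties.*

a) *$|y_k^\sigma|\le2\,\mathrm{OPT}(c)$.*

b) *If $P$ is a $0$-$a$ path that omits exactly the cities $W$, then $z^\sigma-y_k^\sigma(a,W)\le c(P)$. If $P'$ is an $a$-$0$ path with interior $W$, then $y_k^\sigma(a,W)\le c(P')$.*

c) *If $k>Q$, then $y_k^\sigma(a,W\cup b)-y_{k-1}^\sigma(b,W)\le c_{ab}$ for distinct $a,b\notin W$.*

d) *If $\kappa_{i,k}(L)\le K$ and $\sigma$ is uniform subject to $\sigma(a)=i$, then $\mathbb E\operatorname{dist}_d(y_k^\sigma(a,\cdot))\le\eta$.*

*Proof.* Shortcutting two rounds of an optimal tour gives paths $P$ and $P'$ in (3) of cost at most $2\,\mathrm{OPT}(c)$ each. Since $z^\sigma\ge0$, this shows $|y^\sigma|\le2\,\mathrm{OPT}(c)$, which proves a).

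For b), visit the dummies outside $R$ at the start of $P$, or those in $R$ at the end of $P'$. This costs nothing, so we can apply (3) and average over $R$.

In c), both terms average over sets $R$ of size $k-|W|-1$, and the inequality holds for each $R$ by (2).

Part d) is Lemma 6 with $X=N\setminus i$ and $J=M\setminus a$. □

**Theorem 8.** *Let $c$ be a metric instance on $m$ cities, let $d\ge1$, and let $Q\ge m$. Suppose there are $h$ consecutive values of $k$ in $[Q,n-1-Q]$ such that $\kappa_{i,k}(L)\le K$ for all $i$. Then some injection $\sigma$ satisfies*
$$z_L(c^\sigma)\le z_d(c)+(m+1)\Big(\frac{4\,\mathrm{OPT}(c)}h+m\eta\Big),$$
*where $\eta$ is given by (6).*

*Proof.* Let the values be $k_0,\dots,k_1$, and let $Y^\sigma$ be the average of $y_{k_0}^\sigma,\dots,y^\sigma_{k_1}$. By Lemma 7b), $(z^\sigma,Y^\sigma)$ satisfies the first and third constraints of (2) for $c$.

For the second constraint, apply Lemma 7c) with $k=k_0+1,\dots,k_1$, and bound the two leftover terms by Lemma 7a):
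$$Y^\sigma(a,W\cup b)-Y^\sigma(b,W)\le\frac{h-1}h\,c_{ab}+\frac{y^\sigma_{k_0}(a,W\cup b)-y^\sigma_{k_1}(b,W)}h\le c_{ab}+\frac{4\,\mathrm{OPT}(c)}h .$$

For uniform $\sigma$, Lemma 7d) and convexity give $\mathbb E\sum_{a\in M}\operatorname{dist}_d(Y^\sigma(a,\cdot))\le m\eta$. Choose $\sigma$ for which the sum is at most $m\eta$, and replace each $Y^\sigma(a,\cdot)$ by a nearest function of degree at most $d$. Each constraint involves at most two distinct cities, so its left side changes by at most $m\eta$.

The result is a feasible solution of $\mathcal P_d$, of value $z^\sigma$, for the costs $c+\theta$ with $\theta=4\,\mathrm{OPT}(c)/h+m\eta$. Equation (4) completes the proof. □

### 3.3 Equality of the gaps

We can now prove our main result.

**Theorem 9.** *For each $n$, let $L^n$ be a scheme on $n$ cities that contains $\mathrm{ALP}_0$.*

a) *Suppose that $w_h(L^n)=o(n^2)$ for every fixed $h$. Then every metric instance $c$ satisfies*
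$$\lim_{n\to\infty}\ \min_\sigma\ z_{L^n}(c^\sigma)=z_{HK}(c),\tag{7}$$
*and $\gamma(L^n)\to\gamma_{HK}$.*

b) *Suppose that $w_h(L^n)=o(n^3)$ for every fixed $h$. Then (7) holds for every symmetric metric instance, and $\gamma^{\rm sym}(L^n)\to\gamma^{\rm sym}_{HK}$.*

*Proof.* Take $d=1$ in a) and $d=2$ in b). By Theorems 1 and 4, $z_d(c)=z_{HK}(c)$ in both cases.

Fix $h$. For large $n$, apply Theorem 8 to the $h$ layers starting at $\lfloor(n-1)/2\rfloor$, with $Q=\lfloor n/3\rfloor$ and $K=w_h(L^n)$. Since $m$ is fixed and $K=o(Q^{d+1})$, we have $\eta\to0$. Thus
$$\limsup_{n\to\infty}\ \min_\sigma z_{L^n}(c^\sigma)\le z_{HK}(c)+\frac{4(m+1)\,\mathrm{OPT}(c)}h .$$
Letting $h\to\infty$ gives the upper bound in (7). The lower bound holds because $z_{L^n}(c^\sigma)\ge z_{HK}(c^\sigma)\ge z_{HK}(c)$.

Padding preserves the optimum, so (7) shows that the limit inferior of the gaps is at least $\mathrm{OPT}(c)/z_{HK}(c)$ for every $c$ in the class. No gap exceeds the Held-Karp gap of the class, since $z_{L^n}\ge z_{HK}$. □

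**Corollary 10.** *Let $t=t(n)$ satisfy $n-2t\to\infty$, and let $L^n$ be $\mathrm{ALP}_t$ enlarged by $K_n$ arbitrary basis functions per city. If $K_n=o(n^2)$, then $\gamma(L^n)\to\gamma_{HK}$. If $K_n=o(n^3)$, then $\gamma^{\rm sym}(L^n)\to\gamma^{\rm sym}_{HK}$.*

*Proof.* For fixed $h$ and large $n$, (5) gives $w_h(L^n)\le n+K_n$. □

The same conclusion holds if every coefficient may also depend on the salesman's position in the tour, since this does not change $w_h$.

The schemes $\mathcal P_2$ and $\mathcal P_3$ have $w_h=O(n^2)$ and $w_h=O(n^3)$, respectively. The next result therefore shows that neither $o(\cdot)$ can be replaced by $O(\cdot)$ in statement (7).

**Proposition 11.** *For $d=2$ there is a metric instance $c$, and for $d=3$ a symmetric one, such that $z_d(c^\sigma)=\mathrm{OPT}(c)>z_{HK}(c)$ for every $n$ and every injection $\sigma$.*

*Proof.* We first find an instance $\bar c$ with $z_d(\bar c)=\mathrm{OPT}(\bar c)>z_{HK}(\bar c)$.

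For $d=2$, take vertices $0,i,a,b$. Give cost 1 to the arcs

$$0a,\quad ab,\quad bi,\quad ia,\quad ib,\quad a0,\quad b0\tag{8}$$

and cost 2 to all others. No tour uses only the arcs (8), so $\mathrm{OPT}\ge5$. Putting $1/2$ on these arcs and on $0i$ gives a solution of (1) of cost $9/2$. With three cities, $\mathcal P_2$ is the full DP.

For $d=3$, take two triangles joined by a matching. Matching edges cost 2, triangle edges cost 3, and other edges cost 4. A tour with at most two matching edges costs at least 16. So does a tour with all three, since it needs a fourth edge between the triangles. Putting $1/2$ on each matching arc and $1/4$ on each triangle arc gives $z_{HK}\le15$. With five cities, $\mathcal P_4$ is the full DP, and $z_3=z_4$ by Theorem 4.

In either case let $(z,Y)$ be optimal for $\mathcal P_d$ on $\bar c$. Obtain $c$ by adding a constant $\Lambda>0$ to each arc incident with the depot. This keeps the costs metric and raises both $\mathrm{OPT}$ and $z_{HK}$ by $2\Lambda$. Writing $W=\sigma^{-1}(U)$, define
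$$y(\sigma(a),U)=\Lambda+Y(a,W),\qquad y(j,U)=(z+2\Lambda)|W|/m\quad\text{for dummies }j.$$
We claim that $(z+2\Lambda,y)$ is feasible for $c^\sigma$. Only the arcs between a dummy and another city need checking. They require
$$Y(a,W)-(z+2\Lambda)\frac{|W|}m\le\bar c_{a0},\qquad(z+2\Lambda)\frac{|W|+1}m-2\Lambda-Y(a,W)\le\bar c_{0a}$$
for $W\subseteq M\setminus a$. The first holds for $W=\emptyset$ and the second for $W=M\setminus a$, by feasibility of $(z,Y)$. All other cases hold once $\Lambda$ is large, independently of $n$. □

## 4 Gaps forced by a single layer

Theorem 9 does not cover the last few levels, where $n-2t$ is bounded. Here we obtain gaps from a restriction on just one layer at one city.

**Lemma 12.** *Let $c$ be a metric instance on $m\le Q=\lfloor(n-1)/2\rfloor$ cities, and let $a$ be one of them. Let $P$ be a random $0$-$a$ path and $W$ the set of cities it omits. Let $P'$ be a random $a$-$0$ path with interior $W'$. Suppose that $\mathbb Ef(W)=\mathbb Ef(W')$ for every $f$ of degree at most $d$. If $w_*(L)\le K$, then some $\sigma$ satisfies*
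$$z_L(c^\sigma)\le\mathbb E\,c(P)+\mathbb E\,c(P')+2\eta .$$

*Proof.* Let $k=Q$, and choose $i$ with $\kappa_{i,k}(L)\le K$. By Lemma 7d), some $\sigma$ has $\operatorname{dist}_d(y_k^\sigma(a,\cdot))\le\eta$. Hence $\mathbb E\,y_k^\sigma(a,W)\le\mathbb E\,y_k^\sigma(a,W')+2\eta$. Now apply both parts of Lemma 7b). □

### 4.1 Every level but the last has gap at least $4/3-o(1)$

We use the classical three-path example for Held-Karp (see [8]) and its version with more paths. Let $r$ be odd and $\ell\ge2$. Join the depot to a vertex $v$ by $r$ internally disjoint *strands*, each a path of $\ell$ unit edges. The instance $\Theta(r,\ell)$ has as cities the interior vertices of the strands and one city $a$ located at the depot. Costs are shortest-path distances. We claim that

$$\mathrm{OPT}(\Theta(r,\ell))\ge(r+1)\ell-2.\tag{9}$$

A tour expands to a closed walk in the graph. All edge multiplicities along one strand have the same parity. An odd strand costs at least $\ell$. An even strand has at most one unused edge, so it costs at least $2\ell-2\ge\ell$. Some strand is even, because $r$ is odd and the walk has even degree at the depot. This proves (9).

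**Theorem 13.** *Let $r\ge3$ be odd. If schemes $L^n$ satisfy $w_*(L^n)=o(n^r)$, then*
$$\liminf_{n\to\infty}\gamma^{\rm sym}(L^n)\ge1+1/r.$$
*In particular, $\gamma^{\rm sym}(\mathrm{ALP}_t)\ge4/3-o(1)$ uniformly over $t<n/2$.*

*Proof.* In $\Theta(r,\ell)$, choose uniformly a set of strands of even cardinality. Traversing them alternately outward and back gives a $0$-$a$ path $P$ of expected cost at most $r\ell/2$. The same construction gives an $a$-$0$ path $P'$.

Then $W$ consists of the cities on a uniform odd set of strands, and $W'$ of those on a uniform even set. In both distributions, any $r-1$ strands are included independently with probability $1/2$. So Lemma 12 applies with $d=r-1$, and $\eta\to0$ for fixed $\ell$. By (9), the limit inferior is at least $((r+1)\ell-2)/(r\ell)$. Now let $\ell\to\infty$.

For the last claim, take $r=3$ and $L^n=\mathrm{ALP}_{\lceil n/2\rceil-1}$. This scheme has $w_*\le n$ and contains all lower levels. □

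### 4.2 A constant gap below exponential size

The next construction uses a sparse parity system, as do the lower bounds in [14, 15]. We encode it by the textbook reduction from satisfiability to directed Hamiltonicity [18], followed by Karp's reduction to the undirected case [12]. We make no attempt to optimize the constant.

**Theorem 14.** *There is $\delta>0$ such that, for all large $n$, every scheme with $w_*(L)\le2^{\delta n}$ has $\gamma^{\rm sym}(L)>1+10^{-7}$.*

*Proof.* Gallager's theorem on regular low-density codes [7, Chapter 2] gives a constant $\alpha>0$ with the following property. For every large multiple $p$ of 6, there is a $p\times(p/2)$ matrix $H$ over $\mathbb F_2$ with three ones per row and six per column, in which any set of at most $\alpha p$ rows is linearly independent.

A Hamming ball of radius $p/10$ has at most $2^{0.47p}$ points, and the column space of $H$ has at most $2^{p/2}$. So some $\beta\in\mathbb F_2^p$ is at distance at least $p/10$ from the column space.

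*The formula.* Consider the $p$ equations $H\xi+H\xi'=\beta$ in the $p$ variables $\xi,\xi'$. Each equation has six variables and 32 violating assignments. For each of these assignments, form the clause $C$ that excludes it. Let $e(C)$ be the equation, and let $s(C)$ be the sum modulo 2 of the three unprimed values excluded by $C$. Each variable occurs in 192 clauses, and every assignment violates at least $p/10$ clauses.

*The instance.* Number the variables $1,\dots,p$, with the unprimed ones first. A digraph $G$ has junctions $g_0,\dots,g_p$ with $g_p=g_0$, and one vertex for each clause. For variable $j$ it has a bidirected path, called its *row*:
$$\text{left end},\ o_0,\ u_1,\ v_1,\ o_1,\ u_2,\ v_2,\ o_2,\ \dots,\ u_{192},\ v_{192},\ o_{192},\ \text{right end}.$$
There are arcs from $g_{j-1}$ to both ends and from both ends to $g_j$. If $C$ is the $q$th clause containing the variable, add the arcs $u_q\to C\to v_q$ for a positive occurrence, and $v_q\to C\to u_q$ for a negative one. The digraph has $612p$ vertices.

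Replace each vertex $x$ by an undirected path $x^-,x,x^+$, and each arc $xx'$ by the edge $x^+x'^-$. Give these edges cost 1 and all other pairs cost 2. With $g_0$ as the depot, this is a symmetric metric instance $c$ with $m+1=1836p$ vertices.

*The optimum.* Take a tour with $b$ edges of cost 2. Call a vertex $x$ of $G$ *clean* if none of these edges meets $x^-$, $x$ or $x^+$. At most $2b$ vertices are not clean. Let $F$ be the set of arcs of $G$ whose edges lie on the tour. A clean vertex has exactly one entering and one leaving arc in $F$. Two clean vertices cannot form a 2-cycle in $F$, as this would be a subtour.

Consider a row whose vertices are all clean. Each $o_q$ has only two neighbors, so $F$ passes it either rightward or leftward. Suppose that $o_{q-1}$ and $o_q$ have opposite directions. If both point into the pair $u_q,v_q$, then both members of the pair must leave to the clause vertex. If both point away, both members must be entered from the clause vertex. Neither is possible, so the row has a single direction. Set its variable to 1 if that direction is rightward and to 0 otherwise. Set the variables of the other rows arbitrarily.

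Suppose a clause vertex and its six rows are clean. If $F$ enters the clause from some $u_q$, the occurrence is positive and $u_qo_{q-1}\notin F$, so the row is rightward. If $F$ enters it from some $v_q$, the occurrence is negative and the row is leftward. Either way the clause is satisfied. Hence at most $2b\cdot192$ clauses are violated, and
$$\mathrm{OPT}(c)\ge1836p+p/3840 .$$

*The two paths.* Let $a=g_{p/2}$. For uniform $\xi$, let $P$ go from the depot to $a$ through the unprimed rows, in the directions given by $\xi$. It detours through exactly the clauses with $s(C)\ne(H\xi)_{e(C)}$. For such a clause, $\xi$ differs from the excluded unprimed values, so a detour is available.

For uniform $\xi'$, let $P'$ go from $a$ to the depot through the primed rows, in the directions given by $\xi'$. It detours through exactly the clauses with $s(C)=(H\xi'+\beta)_{e(C)}$. The excluded primed values of such a clause sum to $s(C)+\beta_{e(C)}+1\ne(H\xi')_{e(C)}$, so again a detour is available.

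For $\zeta\in\mathbb F_2^p$, let $W(\zeta)$ consist of the interior vertices of $P'$ that do not belong to clauses, together with the three copies of each clause having $s(C)=\zeta_{e(C)}$. Then $W=W(H\xi)$ and $W'=W(H\xi'+\beta)$.

Each equation contributes 16 clauses to $W(\zeta)$, so $|W(\zeta)|$ is constant and $c(P)+c(P')=m+1$. The membership of any city in $W(\zeta)$ depends on at most one coordinate of $\zeta$. Any $d=\lfloor\alpha p\rfloor$ coordinates are independent and uniform under both distributions. Thus Lemma 12 applies with this $d$.

*The parameters.* Put $A=2^{1839/\alpha}$, and let $p$ be the largest multiple of 6 with $1836Ap\le\lfloor(n-1)/2\rfloor$. There is $\delta>0$ such that $p\ge\delta n$ for all large $n$. With $K=2^p$, formula (6) gives
$$\eta\le4(m+1)\sqrt{2^{1836p}\cdot2^p\cdot2^{-1839p}}=4(m+1)2^{-p}.$$
Therefore
$$\gamma^{\rm sym}(L)\ge\frac{1+1/(1836\cdot3840)}{1+8\cdot2^{-p}},$$
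which exceeds $1+10^{-7}$ for large $n$. □

## 5 On the size of exact bases

The proof of exactness in [6] shows that the last level spans all functions on the states. We show that every scheme exact on metric instances must span all functions on a quarter of them.

We use the following consequence of (3). If $(z,y)$ is feasible with $z=\mathrm{OPT}$, and an optimal tour passes through the state $(i,U)$, then

$$y(i,U)=\text{the cost of the rest of that tour}.\tag{10}$$

In a padded instance, the dummies can be divided freely between the start and the end of the tour.

**Theorem 15.** *Let $n\ge4$.*

a) *If $z_L=\mathrm{OPT}$ on all metric instances, then $\dim L_i\ge2^{n-3}$ for every $i$. More precisely, for any distinct cities $i,q,q'$, every function on the subsets of $N\setminus\{i,q,q'\}$ is the restriction of a member of $L_i$.*

b) *If $z_L=\mathrm{OPT}$ on all symmetric metric instances, then $\dim L_i\ge2^{\lfloor(n-3)/2\rfloor}$ for every $i$.*

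*Proof.* For a), let $\emptyset\ne T\subseteq N\setminus\{i,q,q'\}$. Rename the cities of $T$ as $1,\dots,r$, and $q'$ as $r+1$. Define a digraph on $\{0,i,q,1,\dots,r+1\}$ with the following arcs:

- $j\to k$ for $1\le j<k\le r+1$, and $j+1\to j$ for $1\le j\le r$;
- $0\to j$ for $1\le j\le r+1$;
- $i\to j$ and $j\to0$ for $1\le j\le r$;
- $0\to q$, $\ q\to r+1$, $\ r+1\to q$, and $1\to i$.

The pattern in the first line also appears in the lifted cycle inequalities of Grötschel and Padberg [9].

This digraph has no Hamiltonian cycle. Such a cycle would have to leave $q$ for $r+1$, and hence enter $q$ from $0$. It would also have to enter $i$ from $1$. On the way from $r+1$ to $1$ it can descend only one step at a time, so it would visit all of $T$ before $i$. It would then need the missing arc $i\to0$.

For $\Lambda\in\{1,2\}$, give the arcs of the digraph cost $\Lambda$ and all other arcs cost $\Lambda+1$. These costs are metric, and every tour with just one expensive arc is optimal. We exhibit such a tour for each $W\subseteq T$, with exactly the cities $W$ visited after $i$.

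- If $W\ne\emptyset$, leave $0$ and visit $T\setminus W$ in increasing order, then $r+1,q,i$, then $W$ in increasing order, and return. Only $q\to i$ is expensive.
- If $W=\emptyset$, use $0,q,r+1,r,\dots,1,i,0$. Only $i\to0$ is expensive.

Make the remaining cities dummies. By (10), the restriction of $L_i$ to the subsets $U$ of $N\setminus\{i,q,q'\}$ contains
$$U\mapsto\Lambda\,(|U\cap T|+1)+\mathbb 1[U\cap T=\emptyset]$$
for both values of $\Lambda$. It therefore contains $\mathbb 1[U\cap T=\emptyset]$. For $|T|=1$ and $\Lambda=1$ the displayed function is the constant 2, which covers $T=\emptyset$ as well. The functions $\mathbb 1[U\cap T=\emptyset]=\prod_{j\in T}(1-\mathbb 1[j\in U])$ form a basis of all functions on these subsets. This proves a).

For b), fix $s=\lfloor(n-1)/2\rfloor$ disjoint pairs in $N\setminus i$, and let $T$ be a set of an odd number $r$ of these pairs. Embed $\Theta(r,3)$ with $a=i$ and with the pairs of $T$ as the strand interiors. Make the other cities dummies.

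Any $j$ strands can be served from the depot at cost at most $3j+\mathbb 1[j\text{ odd}]$, by serving one of them out and back when $j$ is odd. Every division of the strands into those before and after $i$ thus gives a tour of cost at most $3r+1$. By (9), this is optimal.

For a set $S$ of pairs, (10) now gives
$$y\big(i,\textstyle\bigcup S\big)=3|S\cap T|+\mathbb 1[\,|S\cap T|\text{ odd}\,].$$
As a polynomial in the indicator vector of $S$, this function involves only the variables in $T$, and their product has a nonzero coefficient. The $2^{s-1}$ functions obtained for odd $T$ are therefore linearly independent. □

**Theorem 16.** *Let $n\ge4$ and $0\le t\le\lceil n/2\rceil$. Then $\mathrm{ALP}_t$ is exact on all metric instances if and only if $t=\lceil n/2\rceil$.*

*Proof.* Sufficiency is part of Theorem 1. Suppose that $t<n/2$ and that $\mathrm{ALP}_t$ is exact on the instance defined by (8), padded to $n$ cities. The tours
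$$0,i,a,b,0;\qquad0,a,i,b,0;\qquad0,b,i,a,0;\qquad0,a,b,i,0$$
each cost 5 and are optimal. By (10), an optimal solution satisfies
$$y(i,U)=1+|U\cap\{a,b\}|+f(U),\qquad f(U)=\mathbb 1[U\cap\{a,b\}=\emptyset],$$
for all $U\subseteq N\setminus i$. So $f$ is affine on the range (5).

If $n\ge5$, choose distinct dummies $a',b'$ and a set $Z$ of $\lfloor(n-1)/2\rfloor-2$ further dummies. Affinity would give
$$f(Z\cup\{a,b\})+f(Z\cup\{a',b'\})=f(Z\cup\{a,a'\})+f(Z\cup\{b,b'\}),$$
which reads $1=0$. If $n=4$, then $t\le1$, and the identity $f(\{a,b\})+f(\{a'\})=f(\{a,a'\})+f(\{b\})$ fails in the same way. □

## 6 Conclusions

For metric costs, the affine basis already attains the asymptotic worst-case gap of $\mathrm{ALP}_t$ whenever $n-2t\to\infty$. No cost-independent addition of $o(n^2)$ functions per city improves that gap. Exactness first occurs at the last level when $n\ge4$. On asymmetric metrics, no other cost-independent scheme achieves it with less than a quarter of the dimension of the full DP.

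Two questions remain open. Proposition 11 shows that quadratic bases, and cubic bases in the symmetric case, defeat the padding argument, but we do not know whether their worst-case gaps are smaller than those of Held-Karp. When $n-2t$ is positive and bounded, we have proved only the asymptotic lower bound $4/3$. This matches the symmetric Held-Karp gap if the four-thirds conjecture holds, but it leaves the asymmetric gap of those levels undetermined.

Our gap and size bounds concern the worst case, and individual instances can gain from higher levels, as the experiments in [6] show. The bounds also do not apply to bases chosen after the costs are seen, which makes such bases a natural direction for further work.
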